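\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Scaled Block Coordinate Descent Converges in Every Order,\\
with a Dimension-Free Rate up to Exactly Four Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled block coordinate descent minimizes a convex quadratic over the span of a coordinate block and the current iterate. We ask what this one additional direction guarantees when the blocks are visited in an arbitrary order. Progress is counted in rounds, which are stretches of any length in which every block appears. In a Hilbert space, ordinary block coordinate descent can fail to converge with three blocks, by the negative solution of the Amemiya--Ando problem. We prove that the scaled method converges in norm for any finite number of blocks, uniformly over orders and starting points. With at most four blocks, the objective gap after $K$ rounds is $O(R^2/K)$, where $R$ is a block norm of the solution and the constant is absolute. The order $1/K$ is optimal, and with five blocks no rate in terms of $R$ and $K$ exists. The ordinary method already loses such a rate on $3\times3$ matrices. Finally, one more stored vector restores the rate for any number of blocks.
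\end{abstract}

\section{Introduction}

Block Coordinate Descent (BCD) improves one group of variables at a time, and its guarantees depend on how the groups are selected~\cite{Wright}. Cyclic, random and greedy rules are well understood. Much less can be said when the order is imposed from outside, so that some blocks may be updated many times while others wait.

For a symmetric positive definite $A\in\mathbb{R}^{n\times n}$ and $b\neq0$, we consider
\begin{equation}
\underset{x\in\mathbb{R}^n}{\operatorname{minimize}}\ f(x)=\tfrac12x^TAx-b^Tx,
\label{eq:qp}
\end{equation}
with solution $u=A^{-1}b$ and a partition $S_1,\ldots,S_m$ of the coordinates. Block Scaled Coordinate Descent (BSCD), proposed by Rusu~\cite{Rusu}, minimizes $f$ over the span of the selected coordinates and the current iterate. Zverovich, Hutchings and Gauthier~\cite{ZHG} had studied the single coordinate update with greedy selection. The results in~\cite{Rusu,ZHG} require bounded waiting times, random sampling or greedy selection, and their rates depend on a smallest eigenvalue.

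For ordinary BCD, the error evolves by a product of orthogonal projections. In a Hilbert space, such products converge weakly in every order, as shown by Amemiya and Ando~\cite{AA}. Sakai~\cite{Sakai} obtained norm convergence under bounded waiting times by bounding the displacement of the iterates by the decrease of the error. For arbitrary orders, Paszkiewicz~\cite{P} disproved norm convergence with five subspaces, and Kopeck\'a and M\"uller~\cite{KM} did so with three; see also~\cite{KP}. For the cyclic order, dimension-free rates are available~\cite{RZ}.

Rescaling has two older sources. In greedy approximation, it appears in Temlyakov's free relaxation~\cite{Temlyakov} and in Petrova's rescaled pure greedy algorithm~\cite{Petrova}, where it gives an $O(1/k)$ bound on the squared error. It is also implicit in Haugazeau's projection method~\cite{Haugazeau}, as Remark~\ref{rem:haug} explains. The norm convergence results that we know for that method use bounded waiting times, random selection or further assumptions on the sets~\cite{Combettes,BC,Madariaga}. Pang~\cite{Pang} gives $O(1/k)$ rates for its greedy and cyclic versions under a regularity assumption.

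In this paper, we ask whether scaling protects BCD against an arbitrary order. A \emph{round} is a sequence of consecutive steps, of any length, that uses every block. Define
\begin{equation}
\Delta(x)=2\bigl(f(x)-f(u)\bigr),\qquad
R=\sum_{i=1}^m\bigl(u_{S_i}^TA_{S_i,S_i}u_{S_i}\bigr)^{1/2}.
\label{eq:R}
\end{equation}
Note that $R^2\le\|u\|_2^2\sum_i\|A_{S_i,S_i}\|_2$. Let $E_m(K)$ be the supremum of $\Delta/R^2$ after $K$ rounds of exact BSCD steps, taken over all dimensions, problems, partitions into $m$ blocks, optimally scaled starting points and orders. Our main result is the threshold
\begin{equation}
\frac1{32K}\le E_m(K)\le\frac{10^6}{K}\quad(2\le m\le4),
\qquad\quad E_m(K)\ge\frac16\quad(m\ge5),
\label{eq:main}
\end{equation}
for every $K\ge1$. We also prove that on each fixed problem in a Hilbert space, BSCD converges in norm for every $m$ and every order that uses each block infinitely often. Thus, the norm convergence statement that fails for ordinary projections becomes true after one scalar is optimized in each step.

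\section{Scaled block coordinate descent in a Hilbert space}

Let $H$ be a real Hilbert space, let $V_1,\ldots,V_m$ be closed subspaces with dense sum, called blocks, and let $u\in H$. We write $P_W$ for the orthogonal projector onto $W$, and $P_i=P_{V_i}$. Set
\[
\Delta(x)=\|u-x\|^2,\qquad
R=\inf\Bigl\{\sum_i\|v_i\|:\ u=\sum_iv_i,\ v_i\in V_i\Bigr\}\in[0,\infty].
\]
Problem~\eqref{eq:qp} is the case $H=\mathbb{R}^n$, $\ip{x}{y}=x^TAy$, where $V_i$ consists of the vectors supported on $S_i$. These definitions then agree with~\eqref{eq:R}. Conversely, every finite-dimensional $H=V_1\oplus\cdots\oplus V_m$, with a direct but not necessarily orthogonal sum, gives an instance of~\eqref{eq:qp}: choose bases of the blocks and let $A$ be their joint Gram matrix.

\subsection{Preliminaries on the scaling invariant}

Following~\cite{Rusu}, we call $x$ \emph{optimally scaled} if $\ip{u-x}{x}=0$. This includes $x=0$, and all runs below start from such a point. If $x$ and $y$ are optimally scaled, expanding the norms gives
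\begin{align}
\Delta(x)&=\ip{u-x}{u}=\|u\|^2-\|x\|^2,\label{eq:linear}\\
\|x-y\|^2&=2\ip{u-y}{x}+\Delta(x)-\Delta(y).\label{eq:dist}
\end{align}
By~\eqref{eq:linear}, the squared error is a linear functional of the error. This is also the mechanism in~\cite{Temlyakov,Petrova,BC}. The difficulty for us is to control this functional over rounds of unbounded length.

\subsection{The updates}

With block $i$, the ordinary step is $x'=x+P_i(u-x)$. The \emph{exact} scaled step is
\[
x^+=P_{V_i+\spn\{x\}}\,u.
\]
Its result is optimally scaled, and
\begin{equation}
u-x^+\perp V_i,\qquad x^+-x\perp x,\qquad
\|x^+-x\|^2=\Delta(x)-\Delta(x^+)\ge\|P_i(u-x)\|^2.
\label{eq:exact}
\end{equation}
In particular, repeating the same block does not move the iterate. The \emph{safeguarded} step of~\cite{Rusu} is $x^+=P_{\spn\{x'\}}u$, for which $\Delta(x)-\Delta(x^+)=\|x'-x\|^2+\|x^+-x'\|^2$.

We call a step \emph{admissible} if $x^+\in V_i+\spn\{x\}$, the point $x^+$ is optimally scaled, and
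\begin{equation}
\max\bigl\{\|x^+-x\|^2,\ \|P_i(u-x)\|^2\bigr\}\le2\bigl(\Delta(x)-\Delta(x^+)\bigr).
\label{eq:adm}
\end{equation}
Both the exact and the safeguarded steps are admissible. A \emph{segment} is a finite sequence of consecutive steps, and its \emph{gain} is the decrease of $\Delta$ along it.

\section{Theoretical aspects of arbitrary block orders}

We first prove convergence for all admissible steps. We then derive a displacement bound for exact steps, which gives the upper bound in~\eqref{eq:main}.

\subsection{Global convergence}

The proof uses induction on the number of blocks in a segment, an idea due to~\cite{AA}. In the ordinary method, the component orthogonal to these blocks stays fixed. Here it is rescaled, and we use the invariant to show that it nevertheless moves little.

\begin{proposition}[Norm convergence in every order]\label{prop:conv}
For every $\eps>0$ there is a $K$, depending only on $\eps$, $u$ and the blocks, such that every run of admissible steps has $\Delta\le\eps$ after $K$ rounds. In particular, the iterates converge in norm to $u$ whenever each block is used infinitely often.
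\end{proposition}
\pf Consider a sequence of segments, possibly from different runs, with first points $y_\nu$, last points $z_\nu$ and gains tending to zero. We claim that $z_\nu-y_\nu\rightharpoonup0$, where $\rightharpoonup$ denotes weak convergence.

We use induction on an upper bound for the number of distinct blocks in each segment. The case of no blocks is trivial. By splitting into finitely many subsequences, we may assume that all segments use exactly the same set $J$ of blocks. Let $P$ project onto the closure of $\sum_{j\in J}V_j$, and let $Q=I-P$. We drop the index $\nu$.

Fix $j\in J$. Let $y'$ and $z'$ be the points from which the first and the last steps with block $j$ are taken, and let $z''$ be the successor of $z'$. By~\eqref{eq:adm}, the vectors $P_j(u-y')$, $P_j(u-z')$ and $z''-z'$ tend to zero in norm. The segments from $y$ to $y'$ and from $z''$ to $z$ avoid block $j$, so $y'-y\rightharpoonup0$ and $z-z''\rightharpoonup0$ by induction. Hence $\ip{u-y}{v}\to0$ and $\ip{u-z}{v}\to0$ for all $v\in V_j$. All errors have norm at most $\|u\|$, so by density
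\begin{equation}
P(u-y)\rightharpoonup0,\qquad P(u-z)\rightharpoonup0.
\label{eq:weak}
\end{equation}
In particular, $P(z-y)\rightharpoonup0$.

Each step of the segment multiplies $Qx$ by a scalar, so $Qy$ and $Qz$ are linearly dependent. The rest of the argument is symmetric in $y$ and $z$. Exchanging them for some $\nu$ if necessary, write $Qz=\lambda Qy$ with $|\lambda|\le1$. By~\eqref{eq:linear}, $|\ip{z-y}{u}|$ equals the gain. Since also $\ip{P(z-y)}{u}\to0$, we obtain $(1-\lambda)\ip{Qy}{u}\to0$. The invariant $\ip{u-y}{y}=0$ can be written as
\[
\|Qy\|^2=\ip{Qy}{u}+\ip{u-y}{Pu}-\|P(u-y)\|^2.
\]
Multiplying by $(1-\lambda)^2$ and using~\eqref{eq:weak} gives
\[
\|Q(z-y)\|^2\le2\,|(1-\lambda)\ip{Qy}{u}|+4\,|\ip{u-y}{Pu}|\to0.
\]
This proves the claim.

If the segments are rounds, then $P=I$, and~\eqref{eq:weak} with~\eqref{eq:linear} gives $\Delta(y_\nu)\to0$. Consequently, for every $\eps>0$ there is a $\theta>0$ such that each round starting with $\Delta>\eps$ has gain at least $\theta$. The total gain is at most $\|u\|^2$, so any $K>\|u\|^2/\theta$ works. \done

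Ordinary BCD does not have this property. By~\cite[Theorem 2.6]{KP}, for every $u\neq0$ in an infinite-dimensional Hilbert space, there are three closed subspaces with trivial intersection and an order in which the successive projections of $u$ do not converge in norm. All three occur infinitely often, since products of two projections converge. With the orthogonal complements as blocks, these projections are the errors of BCD started at zero.

\begin{remark}[Haugazeau's method]\label{rem:haug}
For the affine sets $u+V_i^\perp$ and the starting point $0$, Haugazeau's step takes $x^+$ of least norm subject to $\ip{x^+-u}{x}\ge0$ and $\ip{x^+-u}{P_i(u-x)}\ge0$. The optimality conditions give $x^+\in V_i+\spn\{x\}$ and $\ip{u-x^+}{x^+}=0$. The two constraints give $\|P_i(u-x)\|^2\le\|x^+-x\|^2\le\|x^+\|^2-\|x\|^2$. Thus, this step is admissible and Proposition~\ref{prop:conv} applies to it.
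\end{remark}

\subsection{The effects of scaling on two alternating blocks}

The next result is an analogue of Sakai's inequality~\cite{Sakai}. For two ordinary projections, such an inequality follows from the spectral theorem. The scaled iteration is nonlinear, so we need a different argument, which controls the product of the scaling factors. The constants are not optimized.

\begin{proposition}[Displacement with two blocks]\label{prop:two}
If a segment of exact steps uses at most two blocks and has gain $g$, then any two of its iterates are at distance at most $900\sqrt g$, regardless of its length.
\end{proposition}
\pf Put $\eps=\sqrt g$. Delete immediate repetitions of a block, and set aside the first step, whose length is at most $\eps$. Call the remaining iterates $x_0,\ldots,x_L$. If $W_t$ is the block that produced $x_t$, then $W_{t+2}=W_t$ and $u-x_t\perp W_t$ for all $t\ge0$.

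Let $s_t=x_t-x_{t-1}$ and $a_t=\|s_t\|$. If $s_t=0$, the error is orthogonal to both blocks and the iterate never moves again. We may therefore assume that $L\ge1$ and all $a_t>0$. By~\eqref{eq:exact},
\[
\sum_ta_t^2\le\eps^2,\qquad s_t\perp x_{t-1},\qquad\ip{s_t}{x_t}=a_t^2.
\]
For $1\le t<L$, let $\beta_t$ be the scaling factor, so that
\[
p_t=x_{t+1}-\beta_tx_t=s_{t+1}+(1-\beta_t)x_t\in W_{t+1}.
\]

\emph{i) Variation of the accumulated scaling.} The vector $s_t+s_{t+1}=(u-x_{t-1})-(u-x_{t+1})$ is orthogonal to $p_t$. Hence $\ip{s_t}{s_{t+1}}=(\beta_t-1)a_t^2-a_{t+1}^2$, and
\begin{equation}
0\le\|s_t+s_{t+1}\|^2=(2\beta_t-1)a_t^2-a_{t+1}^2.
\label{eq:beta}
\end{equation}
In particular, $\beta_t>1/2$. Fix $k\in\{1,\ldots,L\}$, and define $\sigma_k=1$, $\sigma_{t+1}=\beta_t\sigma_t$ and $\tau_t=1/\sigma_t$. Then~\eqref{eq:beta} becomes
\[
\frac{(\sigma_{t+1}-\sigma_t)^2}{a_{t+1}^2}\le\frac{\sigma_{t+1}^2}{a_{t+1}^2}-\frac{\sigma_t^2}{a_t^2}.
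\]
Let $l=l(k)\le L$ be the largest index such that $\sigma_k,\ldots,\sigma_l\in[1/2,2]$. Telescoping and the Cauchy--Schwarz inequality give $\sum_{t=k}^{l-1}|\sigma_{t+1}-\sigma_t|\le\eps\sigma_l/a_l$, and therefore
\begin{equation}
\sum_{t=k}^{l-1}|\tau_{t+1}-\tau_t|\le\frac{8\eps}{a_l}.
\label{eq:var}
\end{equation}

\emph{ii) An almost conserved quantity.} For $j\in\{1,\ldots,L\}$, put $M_t=\ip{u-x_j}{x_t}$. If $W_{t+1}=W_j$, then $\ip{u-x_j}{p_t}=0$. Otherwise $W_{t+1}=W_{j-1}$, and
\[
\ip{u-x_j}{p_t}=-\ip{s_j}{p_t}=-\ip{s_j}{s_{t+1}}-(1-\beta_t)\ip{s_j}{x_t-x_{j-1}}.
\]
Multiply by $\tau_{t+1}$. In both cases, whenever $\|x_t-x_j\|\le\rho$, we get
\begin{equation}
|\tau_{t+1}M_{t+1}-\tau_tM_t|\le\tau_{t+1}a_ja_{t+1}+a_j(\rho+\eps)|\tau_{t+1}-\tau_t|.
\label{eq:one}
\end{equation}
Suppose that $a_j\le a_t$ and $\|x_t-x_j\|\le\rho$ for all $k\le t\le l$. Summing~\eqref{eq:one} and using~\eqref{eq:var} yields
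\begin{equation}
|\tau_tM_t-\tau_{t'}M_{t'}|\le10\eps^2+8\eps\rho\qquad(k\le t,t'\le l).
\label{eq:sum}
\end{equation}

\emph{iii) Bounded scaling.} Choose $j$ to minimize $a_j$ over $\{k,\ldots,l\}$, and let $\rho=\max_{k\le t\le l}\|x_t-x_j\|$. Since $M_j=0$, inequality~\eqref{eq:sum} gives $|M_t|\le20\eps^2+16\eps\rho$ on this range. By~\eqref{eq:dist}, $\rho^2\le41\eps^2+32\eps\rho$, so $\rho\le34\eps$. Thus, for every $k$,
\begin{equation}
\operatorname{diam}\{x_k,\ldots,x_{l(k)}\}\le68\eps.
\label{eq:local}
\end{equation}

\emph{iv) Large changes of scale.} Now choose $j$ to minimize $a_j$ over $\{1,\ldots,L\}$, and let $\rho=\max_{1\le t\le L}\|x_t-x_j\|$. Consider any $k$ with $l=l(k)<L$, and put $\tau=\tau_{l+1}$. Since $\beta_l>1/2$, we have $\tau\in(0,1/2)\cup(2,4)$ and $|\tau-\tau_l|\le2$. Combining~\eqref{eq:sum} with~\eqref{eq:one} at $t=l$ gives
\[
|\tau M_{l+1}-M_k|\le16\eps^2+10\eps\rho.
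\]
By~\eqref{eq:local}, $\|x_{l+1}-x_k\|\le69\eps$, and so~\eqref{eq:dist} gives $|M_{l+1}-M_k|\le69\eps\rho+\eps^2/2$. We also have
\[
(\tau-1)M_k=(\tau M_{l+1}-M_k)-\tau(M_{l+1}-M_k),\qquad\max\{1,\tau\}\le2|\tau-1|.
\]
It follows that $|M_k|\le33\eps^2+158\eps\rho$, and by~\eqref{eq:dist},
\begin{equation}
\|x_k-x_j\|^2\le67\eps^2+316\eps\rho\qquad\text{whenever }l(k)<L.
\label{eq:far}
\end{equation}

Let $k_0$ be the smallest index with $l(k_0)=L$. If $k_0=1$, then $\rho\le68\eps$. Otherwise,~\eqref{eq:far} holds for all $k<k_0$, and all later iterates lie within $69\eps$ of $x_{k_0-1}$. Therefore
\[
\rho\le69\eps+\sqrt{67\eps^2+316\eps\rho},
\]
which implies $\rho\le444\eps$. Including $x_0$ and the point set aside, the diameter of the segment is at most $2\rho+2\eps\le890\eps$. \done

\subsection{A rate for at most four blocks}

\begin{proposition}[Dimension-free rate in every order]\label{prop:four}
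Let $2\le m\le4$. After $K$ rounds of exact steps, in any order and from any optimally scaled starting point, we have $\Delta\le10^6R^2/K$.
\end{proposition}
\pf Assume that $R<\infty$ and that $\Delta$ stays positive. Within a round, choose a shortest segment that uses all blocks. Let $y$ be its first point and $g$ its gain. By minimality, its first and last blocks occur in it only once, so the steps between them use at most $m-2\le2$ blocks. By Proposition~\ref{prop:two} and~\eqref{eq:exact}, all its iterates lie within $902\sqrt g$ of $y$.

For each $i$, some iterate $y_i$ of this segment satisfies $u-y_i\perp V_i$. For every decomposition $u=\sum_iv_i$ with $v_i\in V_i$, identity~\eqref{eq:linear} gives
\begin{equation}
\Delta(y)=\sum_i\ip{u-y}{v_i}=\sum_i\ip{y_i-y}{v_i}\le902\sqrt g\,\sum_i\|v_i\|.
\label{eq:round}
\end{equation}
Hence $g\ge\Delta(y)^2/(10^6R^2)$. During the round, $1/\Delta$ increases by at least $g/\Delta(y)^2\ge1/(10^6R^2)$. Summing over the rounds proves the result. \done

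For arbitrary $m$, the same proof gives $\Delta\le10^6qR^2/K$ if each round splits into at most $q$ segments with at most two blocks each. Indeed, the displacement in a round is then at most $900\sqrt{qg}$ by the Cauchy--Schwarz inequality.

\begin{remark}[Comparison with ordinary coordinate descent]
Without scaling, no rate holds even for $n=m=3$ and the zero start. In Euclidean $\mathbb{R}^3$, let $u=e_1$ and let the blocks be spanned by $e_1$, $e_3$ and $e_3+\theta(e_1-e_2)$, where $\theta>0$. Then $R=1$. Alternate blocks $2$ and $3$ until the error is within $\theta$ of its limit $(e_1+e_2)/2$, and then use block $1$. The error is now within $\theta$ of $e_2/2$. This vector is fixed by blocks $1$ and $2$, and block $3$ moves it by at most $\theta/2$. After $K$ further cyclic sweeps, the error is within $(K+1)\theta$ of $e_2/2$. Thus $\Delta\to1/4$ as $\theta\to0$, for every $K$.
\end{remark}

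\section{Sharpness of the rate and of the number of blocks}

We now prove the lower bounds in~\eqref{eq:main}, using two observations. First, a new block orthogonal to the original space never moves the iterate, so $E_m(K)$ is nondecreasing in $m$. Second, in finite dimensions, an exact step depends continuously on $u$, $x$ and a basis of $V_i$ as long as $x\notin V_i$.

\subsection{Two blocks}

The following example is similar in spirit to Pang's lower bound for Haugazeau's method~\cite[Section 7]{Pang}.

\begin{proposition}[The order $1/K$ is optimal]
For all $m\ge2$ and $K\ge1$, we have $E_m(K)\ge1/(32K)$.
\end{proposition}
\pf In Euclidean $\mathbb{R}^4$, let $u=e_1+e_2$, $V_1=\spn\{e_1,e_4\}$ and $V_2=\spn\{e_2,e_4+\theta e_3\}$. For $\theta\neq0$ the sum is direct and $R=2$. Start from $e_1+(e_2+e_3)/2$, where $\Delta=1/2$, and use the order $2,1,2,1,\ldots$.

At $\theta=0$, the iterates are $(1,1-\Delta,\zeta,0)$ with $\zeta^2=\Delta(1-\Delta)$, up to an exchange of the first two entries. The next step minimizes $(1-\beta)^2+\beta^2\zeta^2$, which gives $\Delta^+=\zeta^2/(1+\zeta^2)$. Hence
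\[
\frac1{\Delta^+}=\frac1\Delta+1+\frac1{1-\Delta}\le\frac1\Delta+3.
\]
After $K$ rounds of two steps, $\Delta\ge1/(6K+2)\ge1/(8K)$. Letting $\theta\to0$ and using continuity proves the claim. \done

\subsection{Five blocks}

We need three projections that can reverse a vector with almost no loss of norm. This construction is due to~\cite{P,KM}. We follow~\cite[Lemmas 2.1--2.3]{KP}, and include the proof because we need a half turn in place of their quarter turn.

\begin{proposition}[Reversal by three projections]\label{prop:turn}
For every $\eta>0$, there are a Euclidean space $G$, subspaces $L_1,L_2,L_3\subset G$, a unit vector $p\in L_1$, and a finite product $\Psi$ of the three projectors, each occurring at least once, such that $\|\Psi p+p\|\le\eta$.
\end{proposition}
\pf In a plane $F$, take unit vectors $p_0=p,p_1,\ldots,p_N=-p$ at successive angles $\pi/N$. Let $X=F\oplus\spn\{z_1,\ldots,z_N\}$, where the $z_j$ are orthonormal and orthogonal to $F$.

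We construct $Z_j=\spn\{p_i+\theta_iz_i:1\le i\le j\}$ with $\theta_i>0$ inductively, starting from $Z_0=\{0\}$. The space $Z'=Z_{j-1}+\spn\{p_j\}$ meets $F$ in $\spn\{p_j\}$, so $(P_FP_{Z'}P_F)^r\to p_jp_j^T$ as $r\to\infty$. Choose $r_j$ large and then $\theta_j$ small, so that $B_j=(P_FP_{Z_j}P_F)^{r_j}$ is within $1/N^2$ of $p_jp_j^T$. Then $B_N\cdots B_1p$ is within $1/N$ of $-\cos^N(\pi/N)\,p$. For large $N$, it is within $\eta/2$ of $-p$.

For a positive integer $\mu$, define on $X$ the operator
\[
T=\sum_{i=1}^N\exp\bigl(-\mu^{2(i-N)-1}\bigr)(P_{Z_i}-P_{Z_{i-1}}),\qquad0\preceq T\preceq I.
\]
With $n_j=\mu^{2(N-j)}$, we have $T^{n_j}\to P_{Z_j}$ as $\mu\to\infty$. In $G=X\oplus X$, set
\[
L_1=F\oplus0,\qquad L_2=X\oplus0,\qquad L_3=\{(T^{1/2}h,(I-T)^{1/2}h):h\in X\}.
\]
Then $P_{L_2}P_{L_3}P_{L_2}=T\oplus0$. In $B_N\cdots B_1$, replace $P_F$ by $P_{L_1}$ and $P_{Z_j}$ by $(P_{L_2}P_{L_3}P_{L_2})^{n_j}$. For large $\mu$, the resulting product is the required $\Psi$. \done

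In the next example, two blocks together contain the solution. The other three move the iterate so that each of these two is nearly useless at the moment it is selected.

\begin{proposition}[No rate with five blocks]\label{prop:five}
For all $m\ge5$ and $K\ge1$, we have $E_m(K)\ge1/6$. This remains true if only the starting point $0$ is allowed.
\end{proposition}
\pf Take $G$, $L_i$, $p$ and $\Psi$ from Proposition~\ref{prop:turn}, with $5^{2K+1}\eta\le1/2$. Let $H_0=G\oplus\spn\{u,w\}$, where $u,w$ are orthonormal and orthogonal to $G$. Put $a=p+w$ and define
\begin{gather*}
V_1=(G\cap L_1^\perp)\oplus\spn\{w\},\qquad V_2=G\cap L_2^\perp,\qquad V_3=G\cap L_3^\perp,\\
V_4=\spn\{u+a\},\qquad V_5=\spn\{u-a\}.
\end{gather*}
Then $u=v_4+v_5$, where $v_4=(u+a)/2$ and $v_5=(u-a)/2$ both have norm $\sqrt3/2$.

Every nonzero optimally scaled point has the form
\[
x(\xi)=\frac{u+\xi}{1+\|\xi\|^2},\qquad\xi\perp u,\qquad\Delta(x(\xi))=\frac{\|\xi\|^2}{1+\|\xi\|^2}.
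\]
An exact step therefore minimizes $\|\xi\|$ among the vectors $u+\xi$ in its search space. For $i\le3$, we have $V_i\perp u$, so the step is $\xi^+=(I-P_i)\xi$. This is a linear contraction that equals $P_{L_i}$ on $G$. For block $4$, the vector $\xi^+$ is the point of least norm on the line through $\xi$ and $a$. If $\xi=p+h$ and $\|h\|\le1/2$, then
\[
\|\xi^+-\xi\|=\frac{|\ip{p+h}{h-w}|}{\|h-w\|}\le2\Bigl(\sqrt2+\frac12\Bigr)\|h\|\le4\|h\|.
\]
Thus, block $4$ multiplies the distance from $p$ by at most $5$. By symmetry, the same holds for block $5$ and $-p$.

From $x=0$, block $4$ gives $x(a)$, and block $1$ then gives $x(p)$. Now repeat the following round $K$ times: the steps of $\Psi$, block $5$, the steps of $\Psi$, block $4$. If $\xi$ starts one half of a round within $d$ of $\pm p$, where $d+\eta\le1/2$, then it ends that half within $5(d+\eta)$ of $\mp p$. After $K$ rounds, $\|\xi-p\|\le5^{2K+1}\eta$. The final value of $\Delta$ therefore tends to $1/2$ as $\eta\to0$.

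It remains to obtain an instance of~\eqref{eq:qp}. Enlarge $H_0$ by mutually orthogonal copies of the five blocks, and let $\iota_i$ be the isometry from $V_i$ to its copy. Define
\[
V_i^\theta=\{v+\theta\iota_iv:v\in V_i\},\qquad u^\theta=u+\theta(\iota_4v_4+\iota_5v_5).
\]
For $\theta\neq0$, the sum of the $V_i^\theta$ is direct. It contains $u^\theta$ and the whole run from zero, and $R^2=3(1+\theta^2)$. The first step is $P_{V_4^\theta}u^\theta$, which is continuous in $\theta$. At $\theta=0$, every later step starts outside its selected block. Hence the entire finite run is continuous at $\theta=0$. Letting first $\theta\to0$ and then $\eta\to0$ gives $\Delta/R^2\to1/6$. \done

The matrix in this example, including its dimension, depends on $K$. This is why the result is compatible with Proposition~\ref{prop:conv}.

\section{An anchored scaled update}

The obstruction above is that the iterate can travel far within a round while gaining little. We can prevent this by keeping one earlier vector in the search space, in the spirit of sequential subspace optimization~\cite{EMZ}. Store the iterate $y$ at the beginning of a round and use
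\begin{equation}
x^+=P_{V_i+\spn\{x,y\}}\,u.
\label{eq:anchor}
\end{equation}
Once every block has been used, replace $y$ by the current iterate and begin a new round. Compared with BSCD, a step needs the product $A_{:,S_i}^Ty$, one more solve with the existing block factorization, a $2\times2$ system and $O(n)$ further operations.

\begin{proposition}[Rate for any number of blocks]
For every $m$ and every order, the update~\eqref{eq:anchor} satisfies $\Delta\le R^2/K$ after $K$ rounds.
\end{proposition}
\pf Every iterate $x$ of a round with gain $g$ is optimally scaled and satisfies $u-x\perp y$. By~\eqref{eq:dist}, with $x$ and $y$ exchanged, $\|x-y\|^2=\Delta(y)-\Delta(x)\le g$. Hence~\eqref{eq:round} holds with $1$ in place of $902$, and $1/\Delta$ increases by at least $1/R^2$ in each round. \done

\section{Conclusions}

Optimal scaling makes block coordinate descent converge in norm in every order that uses each block infinitely often. It also extends the rate $O(R^2/K)$ in arbitrary orders to three and four blocks, and no further, while one more stored vector removes the restriction on the number of blocks. The convergence result covers the safeguarded update of~\cite{Rusu}, whereas the rates concern exact updates and count rounds rather than operations. We leave open whether single coordinate scaled descent satisfies $\Delta\le C(n)R^2/K$ in every order when $n\ge5$. Proposition~\ref{prop:five} does not exclude this, because its dimension grows with $K$.

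\end{document}
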